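# Heavy-Ball Momentum Beyond Lazy Training: A Sharp Threshold and a New Infinite-Width Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks in the neural tangent parameterization behave like kernel machines when trained on the square loss with a stable step size and fixed momentum. We determine how much momentum destroys this picture and what replaces it. For a model with output scale $\alpha$, where $\alpha=\sqrt m$ at width $m$, the Heavy-Ball (HB) method with momentum $\mu\to1$ leaves the tangent kernel unchanged if and only if $(1-\mu)\alpha\to\infty$. At the threshold, from a symmetric initialization and at a fixed step size, the discrete iterates converge to an explicit pair of second-order differential equations. This holds as long as the kernel eigenvalues stay distinct and stable, up to and including infinite time. The equations give a new infinite-width limit with feature learning and determine the implicit bias of HB there. As an application, we exhibit a model in which momentum alone recovers a sparse target from $d^{1/7}$ samples, whereas every kernel method needs $\Omega(d)$.

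## 1 Introduction

Continuous time models of the HB method are built largely to answer one question: does momentum change the solution that training finds? The rescaled gradient flow of Kovachki and Stuart (2021) cannot see any change. Ghosh et al. (2023) and Lyu et al. (2025) therefore added correction terms, the latter to every order in the step size $\eta$.

These corrections are perturbative. Lyu et al. keep $\mu$ fixed, conjecture that their expansion is governed by
$$\psi=\frac{\eta}{(1-\mu)^2},$$
and leave open the case in which $\mu$ also varies. For diagonal linear networks with large initialization, they find that the first correction acts by shrinking the initialization. This suggests that enough momentum could take a network out of the kernel regime altogether. An expansion in $\psi$ cannot decide this, because the required $\psi$ diverges with the size of the model.

We show that it does happen, and we find the continuous time model that describes it.

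**Contributions.**

1. We prove that HB training is lazy exactly when $\psi/\alpha^2\to0$ (Theorem 2.1). For two-layer networks of width $m$ with independent random initialization, the condition is $1-\mu\gg m^{-1/2}$.
2. At the threshold, we derive the limit of the discrete algorithm, for both the features and the trained predictor (Theorem 2.2). The bounds are dimension-free and yield an infinite-width limit (Corollary 2.3).
3. We obtain the implicit bias of diagonal linear networks in this regime (Corollary 3.1). For odd models we obtain it in closed form (Corollary 3.2), and deduce a polynomial separation from all kernel methods (Theorem 3.3).

### 1.1 Related Works

**Continuous approximation.** Cattaneo and Shigida (2025) also give all-order approximations of HB, for fixed $\mu$ and small $\eta$. Papazov et al. (2024) identified $\psi$ as the parameter of the second-order HB flow, and proved that small values improve balancedness in diagonal linear networks. Here $\eta$ is fixed and $\psi\to\infty$.

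**Lazy training.** The kernel limit is due to Jacot et al. (2018), and its formulation through an output scale to Chizat et al. (2019). Lee et al. (2019) and Wang et al. (2021) treat momentum that does not depend on the width. Boix-Adserà and Littwin (2023) give tight conditions for laziness under gradient flow. Mean-field limits of HB (Wu et al., 2023) use a different parameterization, in which features are driven by the gradient of the loss.

Known ways to leave the kernel regime include unstable step sizes (Lewkowycz et al., 2020; with momentum, Phunyaphibarn et al., 2023) and label noise (Li et al., 2022). Caporali et al. (2026) sustain oscillations with adaptive steps in order to reduce sharpness. Our dynamics is deterministic, linearly stable, and has constant hyperparameters.

**Fast oscillations.** It is classical in mechanics that fast oscillations exert a slow force through their adiabatic invariants (Rubin and Ungar, 1957; Takens, 1980; Bornemann, 1998). Hairer and Lubich (2016) studied this for the Störmer–Verlet scheme. We borrow this idea and the method of averaging. Our additions are dissipation over an infinite horizon, estimates uniform in the dimension, and a next-order equation that determines the predictor.

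### 1.2 Preliminaries

**Notations.** Parameters vary in $\theta_0+\mathcal B$. Here $\mathcal B$ is a Banach space with norm $\|\cdot\|$, carrying an inner product with $|\langle v,w\rangle|\le\|v\|\|w\|$. Gradients and adjoints refer to the inner product, and estimates to the norm. On $\mathbb R^n$, $|\cdot|$ is the Euclidean or operator norm.

A map $F$ into $\mathbb R^n$ is *admissible* if its gradients $g_a=\nabla F_a$ are $C^3$ maps into $\mathcal B$, with derivatives of order at most three bounded on each ball about $\theta_0$. Constants $c,C>0$ may depend on these bounds, on $n$, $\eta$ and the labels, and on quantities fixed in the statement at hand. They do not depend on the dimension of $\mathcal B$.

To an admissible map we attach
$$G\xi=\sum_a\xi_ag_a,\qquad K=G^*G,\qquad A=GK^{-1},\qquad P=I-AG^*.$$
Thus $K$ is the tangent kernel and $P$ is the orthogonal projection onto $\ker G^*$. For a fixed symmetric matrix $N$, let $W_N=\frac12\operatorname{tr}(NK)$. With $H_a=Dg_a$,
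$$\nabla W_N=\sum_{a,b}N_{ab}H_ag_b,\qquad \nabla^2W_N\,v=\sum_{a,b}N_{ab}\big(D^2g_a[v,g_b]+H_aH_bv\big).\tag{1}$$
Differentiating $PG=0$ gives
$$DP[v]A=-P\,DG[v]K^{-1}.\tag{2}$$

**Heavy-Ball momentum method.** The outputs on $n$ training points are $\alpha F(\theta)$. The residual is $r=\alpha F(\theta)-y$ and the loss is $L=\frac12|r|^2$. We study
$$\theta_{k+1}=\theta_k+\mu(\theta_k-\theta_{k-1})-\eta\alpha^{-2}\nabla L(\theta_k),\qquad\theta_{-1}=\theta_0.\tag{3}$$
This is ordinary HB with step size $\eta$ in the variable $\alpha\theta$. Throughout, $\eta$ is fixed and
$$\varepsilon=1/\alpha,\qquad\gamma=(1-\mu)\alpha,\qquad\text{so that}\quad\psi/\alpha^2=\eta/\gamma^2.$$

**Models.** Every $C^4$ network of fixed size is admissible, whatever its depth. The other main example is the two-layer network
$$f(x)=m^{-1/2}\sum_{i=1}^m\phi(\theta_i,x),\qquad\phi((a,w),x)=a\,\sigma(w\cdot x).$$
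We assume that $\sigma\in C^4$ has bounded derivatives of orders $0$ to $4$ and that the initial $a_i$ are bounded. Take $\langle v,w\rangle=m^{-1}\sum_iv_i\cdot w_i$, $\|v\|=\max_i|v_i|$ and $\alpha=\sqrt m$. Then the admissibility bounds are uniform in $m$, and Eq. (3) is the usual HB update with step size $\eta$.

## 2 HB Momentum at Large Output Scale

**Intuition of the approach.** For $\mu$ near one, the residual oscillates with amplitude of order one for about $1/(1-\mu)$ steps. The resulting force on the parameters cancels to first order, but it leaves a mean force of order $\alpha^{-2}$. Momentum integrates this force twice, so the displacement is of order $\alpha^{-2}(1-\mu)^{-2}=\gamma^{-2}$. To compute the mean force, we track the amplitude of each eigenmode of a moving kernel.

### 2.1 The Threshold for Lazy Training

Fix $\varrho>0$ and consider two conditions.

- **(H1)** The spectrum of $K(\theta_0)$ lies in $[\varrho,4/\eta-\varrho]$, and $\varrho\le|r_0|\le1/\varrho$.
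- **(H2)** Some $e\in\mathcal B$ with $\|e\|\le1/\varrho$ satisfies $DK(\theta_0)[e]\succeq\varrho I$ and $|G(\theta_0)^*e|\le\varepsilon/\varrho$.

The bound $4/\eta$ is the linear stability threshold of HB as $\mu\to1$.

**Theorem 2.1 (Sharp threshold).** *Let $F$ be admissible and satisfy (H1) and (H2).*

*(a) There are $\mu_0<1$ and $\gamma_0$ such that, if $\mu\ge\mu_0$ and $\gamma\ge\gamma_0$, then HB converges to an interpolating solution and $\sup_k\|\theta_k-\theta_0\|\le C/\gamma$.*

*(b) For every $\Gamma$ there is $c>0$ such that, for all large $\alpha$ and all $\gamma\in[0,\Gamma]$,*
$$\max_{k\le\alpha}|K(\theta_k)-K(\theta_0)|\ge c.$$

*Hence, as $\alpha\to\infty$ and $\mu\to1$, we have $\sup_k|K(\theta_k)-K(\theta_0)|\to0$ if and only if $\psi/\alpha^2\to0$.*

**Remark 1.** Condition (H2) holds for networks with a linear output layer whose hidden layers contribute a positive definite part $K^{\rm hid}$ to the kernel. Take $e$ to be the direction that rescales the output layer. Then $DK[e]=2K^{\rm hid}$ and $G^*e=F(\theta_0)=O(\varepsilon)$.

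In particular, consider two-layer networks with i.i.d. neurons and $\mathbb E[a\mid w]=0$. Suppose that $y\ne0$ and that the limiting kernels satisfy $K^{\rm hid}\succ0$ and $\eta K\prec4I$. By the law of large numbers and the central limit theorem, both conditions hold with probability arbitrarily close to one when $\varrho$ is small and $m$ is large.

### 2.2 The Continuous Time Limit at the Threshold

We now use the standard symmetric initialization, which makes the initial output zero:
$$F(\theta^+,\theta^-)=\tfrac12\big(h(\theta^+)-h(\theta^-)\big),\qquad\theta_0^\pm=u_0.$$
The product space carries the averaged inner product and the maximum norm. The map $h$ is admissible, and from now on $G,K,A,P$ belong to $h$. Write
$$\theta_k^\pm=u_k\pm\varepsilon z_k.$$
Let $h_x$, also admissible, be the model evaluated at a test input $x$. For bounded $u_k-u_0$ and $z_k$, the output at $x$ is $\langle\nabla h_x(u_k),z_k\rangle+O(\varepsilon^2)$. So $u$ determines the features and $z$ their coefficients.

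Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $K(u)$, with unit eigenvectors $e_j(u)$. Define
$$\vartheta_j(u)=2\arcsin\frac{\sqrt{\eta\lambda_j(u)}}2,\qquad \mathcal I_j=\frac{\eta\,(e_j(u_0)\cdot y)^2}{\sin\vartheta_j(u_0)},$$
$$V(u)=\frac12\sum_j\mathcal I_j\vartheta_j(u),\qquad N(u)=\sum_j\frac{\eta\,\mathcal I_j}{2\sin\vartheta_j(u)}e_j(u)e_j(u)^\top.$$
Since $d\vartheta_j/d\lambda_j=\eta/(2\sin\vartheta_j)$, we have $\nabla V(u)=\nabla W_N(u)|_{N=N(u)}$. Put $B(u)=\nabla^2W_N(u)|_{N=N(u)}$. The limit equations, in the time $\tau=k/\alpha$, are
$$u''+\gamma u'+e^{-\gamma\tau}\nabla V(u)=0,\tag{4}$$
$$P(u)\big(z''+\gamma z'+e^{-\gamma\tau}B(u)z\big)=0,\qquad G(u)^*z=y,\tag{5}$$
with $u(0)=u_0$, $z(0)=A(u_0)y$ and $u'(0)=z'(0)=0$. Differentiating the constraint twice turns Eq. (5) into a linear differential equation, so it has a unique solution. It starts at the kernel regression solution.

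We call $u$ *regular* on an interval if, for some $R,\varrho>0$, it satisfies $\|u-u_0\|\le R$ there and the consecutive gaps in
$$0<\lambda_1<\dots<\lambda_n<4/\eta$$
are at least $\varrho$. Let $\Delta(\tau)$ be the minimum of $|e^{i(\pm\vartheta_a\pm\vartheta_b\pm\vartheta_c)}-1|$ at $u(\tau)$, over all indices and signs. We call $u$ *nonresonant* if $\Delta>0$ almost everywhere.

**Theorem 2.2 (Limit of discrete HB).** *Let $\mu=1-\gamma/\alpha$.*

*(a) Fix $T,\Gamma,R,\varrho$. Suppose $\gamma\in[0,\Gamma]$ and $u$ is regular on $[0,T]$. Then for all large $\alpha$, all $k\le T\alpha$ and all $\nu\in(0,1]$,*
$$\|\theta_k^\pm-u(k/\alpha)\|\le C/\alpha,$$
$$\|z_k-A(u_k)r_k-z(k/\alpha)\|\le C\Big(\frac1{\alpha\nu^2}+\operatorname{Leb}\{\tau\le T:\Delta(\tau)\le\nu\}\Big).$$

*(b) Fix $\gamma>0$ and suppose $u$ is regular on $[0,\infty)$. Then the limits $u(\infty)$ and $z(\infty)$ exist. For large $\alpha$, HB converges to an interpolating solution, and*
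$$\lim_{\alpha\to\infty}\ \sup_{k\ge0}\|\theta_k^\pm-u(k/\alpha)\|=0.$$
*If $u$ is also nonresonant, then $\lim_kz_k\to z(\infty)$, and the trained predictor converges pointwise to*
$$x\mapsto\langle\nabla h_x(u(\infty)),z(\infty)\rangle.$$

**Remark 2.** The loss does not appear in Eq. (4). Features move under a spectral function of the kernel, weighted by the squared components of the labels. Along a solution, $V+\frac12e^{\gamma\tau}\langle u',u'\rangle$ has derivative $-\frac\gamma2e^{\gamma\tau}\langle u',u'\rangle$. So in (b), $V(u(\infty))<V(u_0)$ whenever $\nabla V(u_0)\ne0$, and the change of the kernel is permanent.

**Remark 3.** Suppose $K(u_0)$ has simple spectrum in $(0,4/\eta)$. Then $u$ is always regular on an initial interval. It is regular on $[0,\infty)$ for all sufficiently large $\gamma$, because $\|u'\|\le C\tau e^{-\gamma\tau}$ near $u_0$. In that case
$$u(\infty)=u_0-\gamma^{-2}\nabla V(u_0)+O(\gamma^{-4}).\tag{6}$$
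If $h$ is analytic, the $\vartheta_j$ are analytic in $\tau$, and nonresonance follows from the single condition $\Delta(0)>0$.

### 2.3 The Infinite-Width Limit

Consider the symmetric two-layer network, with $m/2$ pairs of neurons drawn independently from a law $\rho_0$. At infinite width, take $\mathcal B=L^\infty(\rho_0)$ and $h_a(u)=\mathbb E\,\phi(u,x_a)$. Eq. (4) then says that each neuron obeys
$$u''+\gamma u'+\frac{e^{-\gamma\tau}}2\sum_{a,b}N_{ab}(\tau)\,\nabla_u\big(\nabla\phi(u,x_a)\cdot\nabla\phi(u,x_b)\big)=0.\tag{7}$$
Here $N(\tau)$ is computed from $K_{ab}(\tau)=\mathbb E[\nabla\phi(u,x_a)\cdot\nabla\phi(u,x_b)]$. Write $u(\tau,\omega)$ for the neuron that starts at $\omega$.

**Corollary 2.3 (Feature learning in the neural tangent parameterization).** *Fix $\gamma>0$, let $\mu=1-\gamma/\sqrt m$, and suppose the solution of Eq. (7) is regular on $[0,\infty)$. For initial neurons $\omega_i\sim\rho_0$, almost surely*
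$$\max_i\ \sup_{k\ge0}\big|\theta^\pm_{i,k}-u(k/\sqrt m,\omega_i)\big|\to0\qquad(m\to\infty).$$
*If the solution is nonresonant, the trained output at $x$ converges almost surely to $\mathbb E[\nabla\phi(u(\infty),x)\cdot z(\infty)]$.*

## 3 Implicit Bias of Momentum at the Threshold

### 3.1 Diagonal Linear Networks

Let $w=w_+\odot w_+-w_-\odot w_-$ and $L=\frac12|Xw-y|^2$. Run HB from $w_\pm=s\mathbf 1$ with step size $\eta/(2s^2)$. This is the setting of Section 2.2 with $w_\pm=s\theta^\pm$, $h(u)=X(u\odot u)$ and $\alpha=2s^2$. With $X_j$ the $j$-th column of $X$,
$$K(u)=4X\operatorname{diag}(u_j^2)X^\top,\qquad B(u)=\operatorname{diag}\big(4X_j^\top N(u)X_j\big),\qquad\nabla V(u)=B(u)u.$$
Since $w=2u\odot z$, Theorem 2.2 gives the following.

**Corollary 3.1.** *Let $\mu=1-\gamma/(2s^2)$ with $\gamma>0$, and suppose $u$ is regular on $[0,\infty)$ and nonresonant. As $s\to\infty$, the trained predictor tends to $2u(\infty)\odot z(\infty)$. The quantities $\kappa_j=w_{+,j}w_{-,j}$ satisfy $\kappa_j(\infty)/\kappa_j(0)\to u_j(\infty)^2$.*

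This evaluates, non-perturbatively, the rescaling of the initialization found by Lyu et al. (2025). For one sample and small $\eta$, the leading term in Eq. (6) agrees with their Corollary 3.2.

### 3.2 A Closed Form and a Separation from Kernel Methods

Let $h$ be odd on $\mathbb R^d$ and let $u_0=0$. Then $u_k=0$ for all $k$, and $z_k$ is ordinary HB, started at zero, on the model $\alpha h(z/\alpha)$. In the limit the kernel does not move, but the predictor does.

**Corollary 3.2.** *In this setting, suppose $K(0)$ has simple spectrum in $(0,4/\eta)$, $\Delta(0)>0$ and $\gamma>0$. As $\alpha\to\infty$, the limit point of HB tends to*
$$z(\infty)=Ay-\gamma^{-2}S\big(PBP/\gamma^2\big)PBAy,\qquad S(x)=\frac{1-J_0(2\sqrt x)}x.\tag{8}$$
*Here $J_0$ is the Bessel function, $S$ is entire, and $A,P,B$ are evaluated at $0$.*

For negative $x$, $J_0(2\sqrt x)$ equals the modified Bessel function $I_0(2\sqrt{-x})$, which grows exponentially in $\sqrt{-x}$. Since $B$ depends on the labels, this growth can amplify a signal.

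**Learning task.** The inputs are $x_i\sim\mathcal N(0,I_d)$. The target is $x\mapsto w^*\cdot x$, where $w^*$ is an unknown standard basis vector. We fit $w=\alpha\tanh(z/\alpha)$, applied coordinatewise. HB runs on $z$ from zero, with $\eta=1$ and loss $\frac1{2d}\sum_i((w-w^*)\cdot x_i)^2$.

**Theorem 3.3 (Momentum beats every kernel).** *Let $n=\lceil d^\beta\rceil$ with $1-\sqrt3/2<\beta\le1/2$, for instance $\beta=1/7$. Define $\gamma>0$ by*
$$I_0\Big(\frac{4\sqrt n}{d\gamma}\Big)=\frac{3d}{2n},$$
*and take $\mu=1-\gamma/\alpha$. With probability tending to one as $d\to\infty$, the trained vector has a limit $\hat w$ as $\alpha\to\infty$. Moreover, $|\hat w-w^*|\to0$ in probability.*

*If instead $\mu\to1$ with $(1-\mu)\alpha\to\infty$, the limit is the minimum-norm interpolant, whose error tends to one. Every kernel method with a label-independent kernel has mean squared error at least $1-n/d$, on average over $w^*$.*

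## 4 Conclusion

At large output scale, the effect of momentum is governed by $\psi/\alpha^2$. When this ratio vanishes, HB is lazy, even if $\psi$ is huge. When it is of order one, Eqs. (4) and (5) describe the features and the predictor.

**Limitation and future directions.** Theorem 2.2 uses symmetric initialization and stops when eigenvalues collide or leave $(0,4/\eta)$. In mechanics, the limit can fail to be unique after a collision (Takens, 1980). Activations are smooth, and deep networks are covered through the output scale rather than through growing width. The data are fixed as $\alpha\to\infty$, so Theorem 3.3 concerns sample complexity and makes no claim on running time.

## References

- E. Boix-Adserà, E. Littwin (2023). Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
- F. Bornemann (1998). *Homogenization in Time of Singularly Perturbed Mechanical Systems.* Lecture Notes in Math. 1687.
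- F. Caporali, J. Altschuler, B. Hanin (2026). A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.
- M. Cattaneo, B. Shigida (2025). Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. NeurIPS.
- A. Ghosh, H. Lyu, X. Zhang, R. Wang (2023). Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. ICLR.
- E. Hairer, C. Lubich (2016). Long-term analysis of the Störmer–Verlet method for Hamiltonian systems with a solution-dependent high frequency. Numer. Math. 134.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. NeurIPS.
- P. Kamath, O. Montasser, N. Srebro (2020). Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT.
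- N. Kovachki, A. Stuart (2021). Continuous time analysis of momentum methods. JMLR 22.
- J. Lee et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS.
- A. Lewkowycz et al. (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- Z. Li, T. Wang, S. Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. ICLR.
- B. Lyu, X. Zhang, F. Zheng, H. Wang, Z. Wang, Z. Zhu (2025). Heavy-ball momentum method in continuous time and discretization error analysis. NeurIPS.
- H. Papazov, S. Pesme, N. Flammarion (2024). Leveraging continuous time to understand momentum when training diagonal linear networks. AISTATS.
- P. Phunyaphibarn et al. (2023). Gradient descent with Polyak's momentum finds flatter minima via large catapults. arXiv:2311.15051.
- H. Rubin, P. Ungar (1957). Motion under a strong constraining force. Comm. Pure Appl. Math. 10.
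- F. Takens (1980). Motion under the influence of a strong constraining force. Lecture Notes in Math. 819.
- J.-K. Wang, C.-H. Lin, J. Abernethy (2021). A modular analysis of provable acceleration via Polyak's momentum. ICML.
- D. Wu, V. Kungurtsev, M. Mondelli (2023). Mean-field analysis for heavy ball methods. TMLR.

# Appendix

- Appendix A proves the results of Section 2.
- Appendix B proves Corollary 3.2 and Theorem 3.3.

In one-step formulas we drop the index $k$, mark step $k+1$ by a superscript $+$, and evaluate coefficients at step $k$.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

In this subsection $G,K,A,P$ belong to $F$. Put
$$v_k=(\theta_k-\theta_{k-1})/\varepsilon,\qquad s=G^*v,\qquad t=Pv,\qquad \mathcal D=|r|+\|v\|.$$
Then $v=As+t$, and Eq. (3) reads $v^+=\mu v-\eta Gr$.

Suppose that $\theta$ lies in a fixed ball, that $K$ has spectrum in $[\varrho/2,4/\eta-\varrho/2]$, and that $\varepsilon\mathcal D$ is small. Let $\tilde s=G^*v^+=\mu s-\eta Kr$. Taylor's formula gives
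$$r^+=r+\tilde s+O(\varepsilon\mathcal D^2),\qquad s^+=\tilde s+O(\varepsilon\mathcal D^2),\tag{9}$$
$$t^+=\mu t+\varepsilon DP[v^+]v^++O(\varepsilon^2\mathcal D^3).\tag{10}$$

Let $\hat r=r-s$, $M=(1+\mu)I-\eta K$ and
$$Q=|r|^2-r\cdot M\hat r+\mu|\hat r|^2.$$
For $\mu$ near one, $|M|\le2\sqrt\mu-c$. So $\sqrt Q$ is a norm uniformly equivalent to $|r|+|s|$.

Without its error terms, Eq. (9) maps $(r,\hat r)$ to $(Mr-\mu\hat r,r)$, which multiplies $Q$ by exactly $\mu$. Also $M^+-M=O(\varepsilon\mathcal D)$. Hence, with $\mathcal N=\sqrt Q+\|t\|\asymp\mathcal D$,
$$\sqrt{Q^+}=\sqrt{\mu Q}+O(\varepsilon\mathcal D^2),\qquad\mathcal N^+\le\sqrt\mu\,\mathcal N+C\varepsilon\mathcal N^2.\tag{11}$$

**Lemma A.1 (Trapping).** *Suppose $\theta_l$ lies in a fixed ball and $K(\theta_l)$ has spectrum in $[\varrho,4/\eta-\varrho]$. There are $\mu_0<1$ and $c>0$ such that, if $\mu\in[\mu_0,1)$ and $\mathcal D_l\le c\gamma$, then*
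$$\sup_{k\ge l}\mathcal D_k\le C\mathcal D_l,\qquad\varepsilon\sum_{k\ge l}\mathcal D_k\le C\mathcal D_l/\gamma.$$
*In particular $r_k\to0$, the iterates converge, and $\sup_{k\ge l}\|\theta_k-\theta_l\|\le C\mathcal D_l/\gamma$.*

*Proof.* As long as the spectral condition holds and $C\mathcal N\le\gamma/4$, Eq. (11) gives $\mathcal N^+\le(1-\gamma\varepsilon/4)\mathcal N$. Summing gives the stated bounds up to that step. For small $c$, the displacement $C\mathcal D_l/\gamma$ preserves the spectral condition, so induction continues for all $k$. ∎

Part (a) is the case $l=0$.

For (b), fix a small $\tau>0$, take $\varepsilon\le\tau^3$, and let $k=\lfloor\tau/\varepsilon\rfloor$. The constants below do not depend on $\tau$. By Eqs. (10) and (11) and induction, for $j\le k$,
$$\mathcal D_j\le C,\qquad\|\theta_j-\theta_0\|+\|t_j\|\le C\tau,\qquad Q_j\ge c.$$

A subscript $0$ denotes evaluation at $\theta_0$. We have $v_j=A_0s_j+O(\tau)$. Put $M_j=K_0^{-1}s_js_j^\top K_0^{-1}\succeq0$. By Eqs. (1) and (2), Eq. (10) becomes
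$$t_j=\mu t_{j-1}-\varepsilon P_0\nabla W_{M_j}(\theta_0)+O(\varepsilon\tau).$$
Next, $s_j=r_j-r_{j-1}+O(\varepsilon)$, so summation by parts gives $\varepsilon\sum_{j\le k}A(\theta_j)s_j=O(\varepsilon)$. Therefore
$$\theta_k-\theta_0=-P_0\nabla W_N(\theta_0)+O(\tau^3),\qquad N=\varepsilon^2\sum_{1\le l\le j\le k}\mu^{j-l}M_l\succeq0.$$

Eq. (9) and $Q_j\ge c$ imply $|s_j|^2+|s_{j+1}|^2\ge c$. Since $\mu^k\ge c$, it follows that $\operatorname{tr}N\asymp\tau^2$. By (H2),
$$\langle P_0\nabla W_N,e\rangle\ge(\varrho/2-C\varepsilon)\operatorname{tr}N,$$
so $\langle\nabla W_N,P_0\nabla W_N\rangle\ge c\tau^4$ by Cauchy–Schwarz. Expanding $W_N$ at $\theta_0$ now gives
$$\tfrac12\operatorname{tr}\big(N(K(\theta_k)-K_0)\big)\le-c\tau^4+C\tau^5.$$
For a sufficiently small fixed $\tau$, this yields $|K(\theta_k)-K_0|\ge c\tau^2$. The last assertion follows from (a), and from (b) applied along any subsequence on which $\gamma$ is bounded. ∎

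### A.2 Proof of Theorem 2.2

Now $G,K,A,P$ belong to $h$. The difficulty is that $z$ moves by order one in each step, while its drift comes from forces of order $\varepsilon^2$. Step I finds variables that isolate these forces. Steps II to IV average the oscillations, and Step V treats infinite time.

**Step I: slow variables.** Put $\mathcal C(u,p)=DP(u)[p]A(u)$, which is linear in $p$, and define
$$p_k=\frac{u_k-u_{k-1}}\varepsilon,\quad q_k=z_k-z_{k-1},\quad\zeta=Pz,\quad b=\frac{Pq}\varepsilon-\mathcal C(u,p)r.$$
Initially $p,q,\zeta,b$ vanish and $r=-y$. The quantity $\mathcal D$ of Section A.1 is comparable to $|r|+\|p\|+\|q\|$.

Assume that $\|u-u_0\|$, $|K^{-1}|$, $\|z\|$ and $\mathcal D$ are bounded. The formulas of this step are uniform in $\mu\in[0,1]$. The gradient terms in the updates of the two halves are $\mp\eta\varepsilon G(u\pm\varepsilon z)r$. Adding and subtracting them gives
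$$p^+=\mu p-\eta\varepsilon DG[z]r+O(\varepsilon^2\mathcal D),\tag{12}$$
$$q^+=\mu q-\eta Gr-\tfrac12\eta\varepsilon^2D^2G[z,z]r+O(\varepsilon^3\mathcal D).\tag{13}$$
Moreover,
$$r+y=\tfrac12\int_{-1}^1G(u+t\varepsilon z)^*z\,dt=G^*z+\varepsilon^2\mathcal R(u,z),$$
where $\mathcal R$ is bounded and Lipschitz, uniformly in $\varepsilon$. Hence
$$z=\zeta+A(y+r)+O(\varepsilon^2),\qquad r^+-r=G^*q^++\varepsilon DG[p^+]^*z^++O(\varepsilon^2\mathcal D).\tag{14}$$
Since $PG=0$,
$$Pq^+=\varepsilon\mu(b+\mathcal Cr)+O(\varepsilon^2\mathcal D),\qquad\zeta^+=\zeta+Pq^++\varepsilon DP[p^+]z^++O(\varepsilon^2\mathcal D).\tag{15}$$

To compute $b^+$, we use four expansions, each with error $O(\varepsilon^2\mathcal D)$:
$$\begin{aligned}
P(u^+)q^+/\varepsilon&=Pq^+/\varepsilon+DP[p^+]q^++\tfrac\varepsilon2D^2P[p^+,p^+]q^+,\\
Pq^+/\varepsilon&=\mu b+\mathcal C(u,\mu p)r-\tfrac12\eta\varepsilon PD^2G[z,z]r,\\
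DP[p^+]q^+&=DP[p^+]Pq^++\mathcal C(u,p^+)\big(r^+-r-\varepsilon DG[p^+]^*z^+\big),\\
\mathcal C(u^+,p^+)r^+&=\mathcal C(u,p^+)r^++\varepsilon\,\partial_u\mathcal C(u,p^+)[p^+]r^+.
\end{aligned}$$
The third uses $q^+=Pq^++AG^*q^+$ and Eq. (14). In $b^+$, the terms $\mathcal C(u,p^+)r^+$ cancel. The remaining term $\mathcal C(u,\mu p-p^+)r$ is evaluated by Eqs. (12) and (2). We obtain
$$\begin{aligned}
b^+={}&\mu b-\eta\varepsilon P\Big\{\tfrac12D^2G[z,z]r+DG\big[DG[z]r\big]K^{-1}r\Big\}\\
&+DP[p^+]Pq^+-\varepsilon\,\mathcal C(u,p^+)DG[p^+]^*z^+\\
&+\varepsilon\Big\{\tfrac12D^2P[p^+,p^+]q^+-\partial_u\mathcal C(u,p^+)[p^+]r^+\Big\}+O(\varepsilon^2\mathcal D).
\end{aligned}\tag{16}$$

**Step II: fast variables.** Let $\mu=1-\gamma\varepsilon$ with $\gamma\le\Gamma$, and assume also that $\|b\|$ is bounded and the spectral gaps are at least $\varrho/2$. From here on set
$$s=G^*q,\qquad\tilde s=\mu s-\eta Kr,\qquad\bar z=\zeta+Ay,\qquad Y=(u,p,\zeta,b).$$
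Then $z=\bar z+Ar+O(\varepsilon^2)$, $p^+=p+O(\varepsilon)$ and $q^+=A\tilde s+O(\varepsilon)$. Substituting in Step I gives, with errors $O(\varepsilon)$,
$$\begin{aligned}
(u^+-u)/\varepsilon&=p,\\
(p^+-p)/\varepsilon&=-\gamma p-\eta DG[Ar]r+\ell_1,\\
(\zeta^+-\zeta)/\varepsilon&=b+DP[p]\bar z+\ell_2,\\
(b^+-b)/\varepsilon&=-\gamma b+DP[p]b-\mathcal C\,DG[p]^*\bar z\\
&\quad-\eta P\big\{D^2G[\bar z,Ar]r+DG[DG[\bar z]r]K^{-1}r\big\}+\ell_3+\Xi.
\end{aligned}\tag{17}$$
Each $\ell_i$ is linear in $(r,s)$, with coefficients Lipschitz in $Y$. The term $\Xi$ is homogeneous cubic in $r$, with Lipschitz coefficients that depend on $u$ alone.

With $\Lambda=DG[p]^*A$, Eqs. (13) and (14) also give
$$r^+=(I+\varepsilon\Lambda)(r+\tilde s)+\varepsilon DG[p]^*\bar z+O(\varepsilon^2),\qquad s^+=(I+\varepsilon\Lambda)\tilde s+O(\varepsilon^2).\tag{18}$$

Choose the signs of the eigenvectors continuously along the iterates. Write $r^j=e_j\cdot r$ and $s^j=e_j\cdot s$, and define the complex amplitudes
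$$a_j=\frac{r^j-e^{-i\vartheta_j}(r^j-s^j)}{\sqrt{\lambda_j\sin\vartheta_j}},\qquad\text{so that}\quad r^j=\sqrt{\frac{\lambda_j}{\sin\vartheta_j}}\operatorname{Im}(e^{i\vartheta_j}a_j).\tag{19}$$
Since $2\cos\vartheta_j=2-\eta\lambda_j$, initially $|a_j|^2=\mathcal I_j$. Eq. (18) takes the form
$$a_j^+=e^{i\vartheta_j}a_j+\varepsilon\Big(f_j+\sum_l(f_{jl}a_l+\tilde f_{jl}\bar a_l)\Big)+O(\varepsilon^2),\tag{20}$$
with coefficients Lipschitz in $Y$. We claim that
$$2\operatorname{Re}(e^{-i\vartheta_j}f_{jj})=-\gamma.\tag{21}$$

To see this, compute in two ways the determinant of the real $2\times2$ block that maps mode $j$ to itself. By Eq. (20), it is $1+2\varepsilon\operatorname{Re}(e^{-i\vartheta_j}f_{jj})+O(\varepsilon^2)$.

In the coordinates $(r^j,s^j)$, the rotation of $e_j$ does not contribute at first order, because $De_j[p]\perp e_j$. The map $(r^j,s^j)\mapsto(r^j+\tilde s^j,\tilde s^j)$ has determinant $\mu$, and $e_j\cdot\Lambda e_j=D\lambda_j[p]/(2\lambda_j)$. So by Eq. (18) the determinant in these coordinates is $\mu\lambda_j^+/\lambda_j+O(\varepsilon^2)$. The change of coordinates (19) has determinant $-1/\lambda_j$. The determinant in the coordinate $a_j$ is thus $\mu+O(\varepsilon^2)$, which proves Eq. (21).

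**Step III: averaging.** We use the following elementary fact.

**Lemma A.2.** *Suppose $m_k$, $f_k$ and the real numbers $\Omega_k$ are bounded, $f_k$ and $\Omega_k$ have increments $O(\varepsilon)$, and $m_{k+1}=e^{i\Omega_k}m_k+O(\varepsilon)$. Then for $k\le T/\varepsilon$ and $\nu\in(0,1]$,*
$$\Big\|\varepsilon\sum_{l<k}f_lm_l\Big\|\le\frac{C\varepsilon}{\nu^2}+C\varepsilon\,\#\{l<k:|e^{i\Omega_l}-1|\le\nu/2\}.$$

*Proof.* Let $\chi_l$ be the piecewise linear function of $|e^{i\Omega_l}-1|$ that is $0$ below $\nu/4$ and $1$ above $\nu/2$. The terms weighted by $1-\chi_l$ give the counting term. The sequence $\varphi_l=\chi_lf_l/(e^{i\Omega_l}-1)$ is $O(1/\nu)$ and has increments $O(\varepsilon/\nu^2)$. Now write
$$\chi_lf_lm_l=\varphi_l(m_{l+1}-m_l)+O(\varepsilon/\nu)$$
and sum by parts. ∎

We work up to the first index $k\le T/\varepsilon$ at which one of the following bounds fails:
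$$\|u_k-u(\varepsilon k)\|+\|p_k-u'(\varepsilon k)\|\le c_1,\qquad|a_j|^2\le\mathcal I_j+1,\qquad\|z_k\|+\|b_k\|\le Z.\tag{22}$$
Here $c_1$ is small enough to preserve half of each spectral gap. The constant $Z$ is chosen in Step IV, and until then the $O(\cdot)$ terms may depend on it.

By Eq. (20), Lemma A.2 applies to every monomial in $a,\bar a$, with $\Omega$ the corresponding signed sum of the $\vartheta_j$. By regularity, every monomial of degree one or two other than $|a_j|^2$ has $|e^{i\Omega}-1|\ge c$. Such monomials contribute $O(\varepsilon)$ to the summed equations.

Eqs. (20) and (21) therefore give
$$|a_{j,k}|^2=\mathcal I_j-\gamma\varepsilon\sum_{l<k}|a_{j,l}|^2+O(\varepsilon).$$
By Grönwall's inequality,
$$|a_{j,k}|^2=\mathcal I_je^{-\gamma\varepsilon k}+O(\varepsilon).\tag{23}$$

The quadratic terms in Eq. (17) are linear in the matrix $\eta\,r(K^{-1}r)^\top$. By Eqs. (19) and (23), its non-oscillating part is
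$$\sum_j\frac{\eta|a_j|^2}{2\sin\vartheta_j}e_je_j^\top=e^{-\gamma\varepsilon k}N(u_k)+O(\varepsilon).$$
Using Eq. (1), we conclude that
$$Y_k=Y_0+\varepsilon\sum_{l<k}\Phi(\varepsilon l,Y_l)+\Big(0,0,0,\varepsilon\sum_{l<k}\Xi_l\Big)+O(\varepsilon),\tag{24}$$
where $\Phi$ is the vector field of the system
$$\begin{aligned}
u'&=p,&p'&=-\gamma p-e^{-\gamma\tau}\nabla V,\\
\zeta'&=b+DP[p]\bar z,\qquad&b'&=-\gamma b+DP[p]b-\mathcal C\,DG[p]^*\bar z-e^{-\gamma\tau}PB\bar z.
\end{aligned}\tag{25}$$

This system is Eqs. (4) and (5) in other variables. Indeed, let $z$ solve Eq. (5) and put $\zeta=Pz$ and $b=Pz'$. Then $\bar z=z$ and $z'=b-A\,DG[p]^*z$. Differentiating $\zeta$ and $b$ gives the second line of Eq. (25), with $\zeta(0)=b(0)=0$.

**Step IV: proof of (a).** The $(u,p)$ part of Eq. (24) is closed and contains no cubic term. Grönwall's inequality gives
$$\|u_k-u(\varepsilon k)\|+\|p_k-u'(\varepsilon k)\|=O(\varepsilon).$$

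The $(\zeta,b)$ part of $\Phi$ is affine in $(\zeta,b)$. Its coefficients, and also $\Xi$, are bounded independently of $Z$. Grönwall's inequality and Eq. (14) give $\|z_k\|+\|b_k\|\le Z_0+O(\varepsilon)$, with $Z_0$ independent of $Z$. Choose $Z=Z_0+1$. Together with Eq. (23), this shows that no bound in Eq. (22) fails when $\varepsilon$ is small. The first estimate follows.

For the second, we may assume $\varepsilon\le c\nu^2$, since its left side is bounded. If a cubic frequency satisfies $|e^{i\Omega(u_l)}-1|\le\nu/2$, then $\Delta\le\nu$ throughout $[\varepsilon l,\varepsilon(l+1)]$. Lemma A.2 applied to $\Xi$, followed by Grönwall's inequality, gives
$$\|\zeta_k-\zeta(\varepsilon k)\|+\|b_k-b(\varepsilon k)\|\le C\big(\varepsilon\nu^{-2}+\operatorname{Leb}\{\tau\le T:\Delta(\tau)\le\nu\}\big).\tag{26}$$
Eq. (14) completes the proof of (a).

**Step V: proof of (b).** Lemma A.1 controls $\theta^\pm$ at late times. The variable $z$ is magnified by $\alpha$ and needs a separate estimate.

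**Lemma A.3.** *Assume the hypotheses of Lemma A.1 at step $l$, with $\gamma$ bounded below and $\|z_l\|,\|b_l\|,\mathcal D_l$ bounded. If $\varepsilon$ and $\delta_l=(\mathcal D_l+\|b_l\|)/\gamma$ are small enough, then $z_k$ stays bounded and $\sup_{k\ge l}\|\zeta_k-\zeta_l\|\le C\delta_l$.*

*Proof.* While $z$ and $b$ stay in a fixed larger ball, Eqs. (15) and (16) give
$$\|b^+\|\le\mu\|b\|+C\varepsilon\mathcal D,\qquad\|\zeta^+-\zeta\|\le C\varepsilon(\mathcal D+\|b\|).$$
By Lemma A.1, $\|b_k\|\le\|b_l\|+C\delta_l$ and $\varepsilon\sum_k(\mathcal D_k+\|b_k\|)\le C\delta_l$. This bounds the displacement of $\zeta$. For small $\delta_l$, Eq. (14) then keeps $z$ inside the ball, and induction continues. ∎

Consider first the limit system. Regularity gives $\|p(\tau)\|\le C\tau e^{-\gamma\tau}$. By Eq. (25), both $(\zeta+b/\gamma)'$ and $b'+\gamma b$ have norm at most
$$Ce^{-\gamma\tau/2}(1+\|\zeta\|+\|b\|).$$
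Grönwall's inequality shows that $\zeta$ and $b$ are bounded. Hence $b\to0$, and $u,\zeta,z$ converge.

Given a small $\delta>0$, choose $T$ such that $\|p(T)\|+\|b(T)\|+e^{-\gamma T/2}\le\delta$ and such that $u$ and $\zeta$ vary by at most $\delta$ after $T$. Let $l=\lfloor T/\varepsilon\rfloor$. Step IV and Eq. (23) give $\mathcal D_l\le C\delta+o(1)$ as $\varepsilon\to0$, with $C$ independent of $T$.

The kernel of $F$ at step $l$ is $K(u_l)+o(1)$, so Lemma A.1 applies. HB converges to an interpolating solution and moves by at most $C\delta+o(1)$ after step $l$. As $\delta$ is arbitrary, the features converge uniformly in time.

If $u$ is nonresonant, the right side of Eq. (26) tends to zero with $\nu=\varepsilon^{1/3}$. Lemma A.3 then gives
$$\|\lim\nolimits_k\zeta_k-\zeta(\infty)\|\le C\delta+o(1).$$
Eq. (14) with $r=0$ gives the convergence of $\lim_kz_k$, and hence of the predictor. ∎

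### A.3 Proof of Corollary 2.3

Fix $T$. Evaluate the infinite-width solution of Eq. (25) at the sampled neurons $\omega_i$. The resulting curve solves the width-$m$ version of Eq. (25), with the same initial value, up to a defect.

At each time, this defect comes only from replacing finitely many expectations of bounded functions by empirical means. These means converge almost surely, uniformly on $[0,T]$, by the law of large numbers and Lipschitz continuity in $\tau$. So the defect tends to zero in the maximum norm.

By Grönwall's inequality, the width-$m$ solution of Eq. (25) is within $o(1)$ of the sampled curve on $[0,T]$. It is therefore regular with constants $R+1$ and $\varrho/2$, and its function $\Delta$ converges uniformly to the infinite-width one.

The constants in Steps I to IV and in Lemmas A.1 and A.3 do not depend on $m$. We can thus repeat Step V, letting first $m\to\infty$, then $\nu\to0$, and then $\delta\to0$. The law of large numbers for the output at $x$ finishes the proof. ∎

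## B Proofs for Section 3

### B.1 Proof of Corollary 3.2

Since $K$ is even, $u\equiv0$ solves Eq. (4), and Theorem 2.2(b) applies. The vector $\xi=z-Ay\in\ker G^*$ solves
$$\xi''+\gamma\xi'+e^{-\gamma\tau}(PBP\xi+PBAy)=0,\qquad\xi(0)=\xi'(0)=0.$$
Diagonalize $PBP/\gamma^2$ and rescale time by $\gamma$. Each coordinate satisfies $\xi''+\xi'+e^{-\tau}(x\xi+f)=0$, and we must show that $\xi(\infty)=-S(x)f$. For $x=0$ this follows by integration.

For $x\ne0$, put $\chi=1+x\xi/f$ (the case $f=0$ is trivial) and $t=e^{-\tau}$. Then $t\chi_{tt}+x\chi=0$. Another solution is
$$\varphi(t)=\sum_{k\ge0}\frac{(-x)^kt^{k+1}}{k!\,(k+1)!}.$$
The Wronskian $\chi\varphi_t-\chi_t\varphi$ is constant. At $t=1$ it equals $\varphi_t(1)=J_0(2\sqrt x)$. As $t\to0$ it tends to the final value of $\chi$, because $t\chi_t=-\chi'\to0$. This proves Eq. (8). ∎

### B.2 Proof of Theorem 3.3

Assume $w^*$ is the first basis vector. Let $X$ have rows $x_i/\sqrt d$, so that $h(u)=X\tanh u$ and $y=Xw^*$. Put $\Pi=I-P$, the projection onto the row space of $X$. Then $Ay=\Pi w^*$. All estimates below hold with probability tending to one.

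We use the standard fact that the singular values of a $d\times n$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt d$, with probability at least $1-2e^{-n/2}$. So the eigenvalues of $K=XX^\top$ are $1+O(\sqrt{n/d})$, and they are almost surely simple. All $\vartheta_j$ are close to $\pi/3$, hence $\Delta(0)>0$ and Corollary 3.2 applies. Since $\alpha\tanh(z/\alpha)\to z$, we have $\hat w=z(\infty)$.

**Step I: the matrix $B$.** Write $X=\sum_i\sqrt{\lambda_i}\,e_iv_i^\top$. We have $K(u)=X\operatorname{diag}(\operatorname{sech}^4u_j)X^\top$ and $\operatorname{sech}^4u=1-2u^2+O(u^4)$. Therefore $H=-B$ is diagonal, with
$$H_{jj}=2X_j^\top NX_j=\sum_{i=1}^n\frac{\lambda_i}{1-\lambda_i/4}\,v_{i1}^2v_{ij}^2.$$

Fix $\iota\in(0,\beta/2)$ with $(1-\beta)/\sqrt3+\iota<1/2$. This is possible because $\beta>1-\sqrt3/2$. Set
$$q=\frac{4n}{3d^2},\qquad\delta=\frac{d^\iota}{\sqrt n},\qquad\rho=\delta\sqrt{n/d}=d^{\iota-1/2}.$$

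The frame $(v_1,\dots,v_n)$ is uniformly distributed, so it can be realized as $Z(Z^\top Z)^{-1/2}$ with $Z$ a $d\times n$ standard Gaussian matrix. After multiplication by $\sqrt d$, each of its rows differs from the corresponding row of $Z$ by $O(n/\sqrt d)=O(1)$ in Euclidean norm. All entries of $Z$ are $O(\sqrt{\log d})$. Thus, uniformly in $j$,
$$d\Big(\sum_iv_{i1}^2v_{ij}^2\Big)^{1/2}=\Big(\sum_iZ_{1i}^2Z_{ji}^2\Big)^{1/2}+O(\sqrt{\log d}).$$

The sum on the right has i.i.d. terms with all moments finite. Their mean is $3$ for $j=1$ and $1$ otherwise. Markov's inequality for a high moment and a union bound over $j$ give
$$H_{11}=3q(1+O(\delta)),\qquad H_{jj}=q(1+O(\delta))\quad(j\ne1).$$
The same representation gives $\Pi_{11}=(1+o(1))n/d$.

**Step II: the leading eigenvector.** Write
$$H=qI+(H_{11}-q)w^*w^{*\top}+E,$$
where $E$ is diagonal, $Ew^*=0$ and $|E|\le Cq\delta$. Let $a=Pw^*/|Pw^*|$. Since $EPw^*=-E\Pi w^*$, both $Ea$ and $E\Pi w^*$ have norm $O(q\rho)$.

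On $\ker X$, Weyl's inequality shows that $PHP$ has one eigenvalue $3q(1+O(\delta))$, and that all others are $q(1+O(\delta))$. The vector $a$ is an approximate eigenvector for the first, with residual $O(q\rho)$. The gap is of order $q$, so the leading unit eigenvector is $a^*=a+O(\rho)$.

Next,
$$PH\Pi w^*=(H_{11}-q)\Pi_{11}Pw^*+PE\Pi w^*.$$
We have
$$|a^*\cdot E\Pi w^*|\le|Ea|\,|\Pi w^*|+Cq\rho^2=O(q\delta n/d).$$
So the component of $PH\Pi w^*$ along $a^*$ is $(2+o(1))qn/d$. Its component orthogonal to $a^*$ has norm $O(q\rho)$.

**Step III: amplification.** By Eq. (8), $\hat w-\Pi w^*$ is obtained from $PH\Pi w^*$ by multiplying the component with eigenvalue $\lambda$ by
$$\frac{I_0(2\sqrt\lambda/\gamma)-1}\lambda.$$
Let $x=2\sqrt{3q}/\gamma$. By the choice of $\gamma$, $I_0(x)=3d/(2n)$, so $x=(1+o(1))\log(d/n)$.

Since $0\le I_0'\le I_0$ on $[0,\infty)$ and $x\delta\to0$, the multiplier along $a^*$ is $(1+o(1))d/(2nq)$. That component becomes $(1+o(1))a^*$.

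Every other multiplier is at most $q^{-1}(d/n)^{1/\sqrt3+o(1)}$. The other components therefore contribute at most
$$C\rho\,(d/n)^{1/\sqrt3+o(1)}=d^{(1-\beta)/\sqrt3+\iota-1/2+o(1)}\to0.$$
Since $|\Pi w^*|\to0$ and $|a^*-w^*|\to0$, we conclude that $|\hat w-w^*|\to0$.

**Step IV: the comparisons.** If $\mu\to1$ and $(1-\mu)\alpha\to\infty$, apply Lemmas A.1 and A.3 with $l=0$. They show that $\lim_kz_k\to Ay=\Pi w^*$. This is the minimum-norm interpolant, and its squared error is $1-\Pi_{11}\to1$.

The kernel bound is the usual dimension argument (see Kamath et al., 2020). Given the inputs, a kernel predictor lies in a space of dimension at most $n$ that does not depend on $w^*$. The $d$ targets are orthonormal in $L^2(\mathcal N(0,I_d))$. The squared norms of their projections onto the square-integrable part of that space thus sum to at most $n$. Their average squared distance from it is at least $1-n/d$. ∎
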